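# Global Control of Parent Systems Through Swarms Using Only the Abstract Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a parent system driven by a swarm through an abstract state, taken to be a mass-weighted sum of smooth functions of the children's positions. The children are velocity controlled, and each is confined to an interval or to a compact connected manifold of higher dimension. Suppose that the desired abstract state keeps a fixed margin inside the convex hull of the attainable values, and that each child carries a sufficiently small fraction of the mass. We construct a static, locally Lipschitz law in which a child uses only its own position and the abstract error. Under this law the integral of the error is at most a constant plus a multiple of the length of the reference path. The multiple is independent of the size of the swarm, and the error converges to zero for constant references. This holds from every configuration with distinct positions on an interval, and from almost every configuration in higher dimension. The law has no singularities and uses no auxiliary statistics of the swarm. With a state-dependent gain, which may become large, the parent inherits the hard constraints and exponential tracking bounds that a barrier function certifies for its nominal controller. For equal children on an interval, a variant that also uses the desired state needs only $O(\delta^{-3/2})$ children for a margin $\delta$.

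## I. Introduction

When many small robots act on one large body, the body usually responds to only a few aggregate quantities, such as a net torque or a moment of inertia. Crandall and Wickenheiser [1] built a control architecture on this observation, following the swarm abstractions of Belta and Kumar [2]. A controller for the parent requests a value of a low-dimensional abstract state, and a controller for the swarm supplies it. The aim is to design the first as if the swarm were a single actuator, and then to attach swarms of different sizes and compositions.

That aim is realized in [1] for one example, a tilting plane, and only locally. The swarm law inverts the Jacobian of the abstraction. It therefore has singular configurations, and it needs an *auxiliary* abstract state made of further statistics of the swarm. Constraints are handled by requesting only abstract states all of whose realizations are admissible. As Section III shows, this set shrinks onto the singular set as the swarm grows.

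Similar restrictions appear in formation control. Yang, Freeman and Lynch [3] treat first and second moments. Liu et al. [4] apply a gradient law to higher moments and prove convergence near equilibria of full rank. They leave open how to exclude stable equilibria with nonzero error. Chen and Garcia de Marina [5] regulate moments of arbitrary order, again with local convergence. Kalise, Moschen and Pavliotis [6] stabilize noisy swarms through finitely many moments, locally, up to sampling error, and over a long finite horizon. Density feedback [7] requires an estimate of the density itself.

The obstacle to a global result is already visible for a scalar abstraction. Suppose that a child's contribution has a strict local maximum that is too low to meet the request, and that the swarm starts near it. Gradient and pseudo-inverse laws never move a child downhill, so they fail for every swarm size. A global law must let the error grow for a while. If it sees only the error, it must also avoid cycling without knowing where the other children are.

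In this study we show that such a law exists for every smooth additive abstraction. We assume velocity-controlled children on intervals or on compact connected manifolds of dimension at least two. We also assume that the requests keep a margin inside the convex hull of the attainable states, and that the individual masses are small. The results are as follows.

- A static law that uses only a child's own position and the abstract error converges exactly for constant references, and has a finite $L^1$ gain for moving ones (Theorem 2). This holds from all configurations with distinct positions on intervals, and from almost all configurations otherwise. A child need not know its mass, the size of the swarm, or which other types of children are present.
- For equal children on an interval, a variant that also uses the desired state needs only polynomially many children in the inverse margin (Theorem 3).
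- With a state-dependent gain, a barrier certificate for the nominal parent loop keeps the true system safe for all time, on the whole certified set (Theorem 4).

To our knowledge, no earlier law gives exact global convergence for a finite swarm and a general abstraction.

Several ingredients have precedents. Our vector fields solve Stein's equation. Liu and Wang [8] showed that fixed points of Stein variational gradient descent match certain moments exactly, provided a rank condition holds there, and [10] designs such fields for prescribed statistics. Banerjee, Balasubramanian and Ghosal [9] use entropy to obtain time-averaged errors of order $N^{-1/2}$ for $N$ particles. Our storage function is a spacing estimate of entropy, as in Vasicek [11]. Tilting a reference density by the derivative of a cost is familiar from mean-field Langevin dynamics [12]. The gain in Theorem 4 comes from funnel control [13], and its hypothesis is the usual barrier condition [14]. The new step is a dissipation inequality (Theorem 1) that holds for a fixed finite swarm and *every* command signal. Its finite-size loss is proportional to the commanded speed, so a margin absorbs it and no residual error remains.

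Section II defines the class of systems and states the general results. Section III applies them to the tilting plane and gives two lower bounds. The longer proofs and the supporting lemmas are in the appendices.

## II. Method

The parent has state $x\in\mathbb R^n$, and child $i$ has position $q_i$ and input $u_i$:

$$
\dot x=f_p(t,x,a),\qquad \dot q_i=u_i,\quad i=1,\dots,N. \tag{1}
$$

Here $a\in\mathbb R^m$ is the abstract state. The parent controller requests a value $a_d$, and the abstract error is $e=a_d-a$. Throughout, $\xi$ denotes a unit vector in $\mathbb R^m$. For a smooth function $D$ on $[0,1]$ we write

$$
\|D\|_{BV}=\max|D|+\int_0^1|D'| .
$$

This norm is submultiplicative.

### A. Abstraction of the Swarm

**Definition 1 (Child Type).** A *type* is a pair $(X,\phi)$. The constraint set $X$ is either $[0,1]$, which we call a *lane*, or a compact connected smooth Riemannian manifold of dimension at least two, possibly with smooth boundary. The map $\phi:X\to\mathbb R^m$ is smooth. We write $h(\xi)=\max_X\xi\cdot\phi$.

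No rank or convexity assumption is made on $\phi$, and $X$ may contain holes. We fix a finite list of types $(X_\ell,\phi_\ell)$. Child $i$ has type $\ell(i)$ and mass $w_i>0$, and

$$
a=\sum_{i=1}^N w_i\,\phi_{\ell(i)}(q_i). \tag{2}
$$

Let $M_\ell$ be the mass of the children of type $\ell$, and let $M=\sum_\ell M_\ell$.

### B. Constraint Considerations for Controller Design

The convex hull of the abstract states attainable within the constraints is

$$
A=\sum_\ell M_\ell\operatorname{conv}\phi_\ell(X_\ell).
$$

No controller can supply a value outside $A$.

**Definition 2 (Margin).** For $\delta>0$, let $A_\delta$ be the set of points $b$ such that the closed ball of radius $\delta M$ about $b$ lies in $A$. Equivalently,

$$
\xi\cdot b\le \sum_\ell M_\ell h_\ell(\xi)-\delta M\qquad\text{for all }\xi. \tag{3}
$$

Some initial configurations must be excluded. Coincident children that follow the same Lipschitz law never separate, and so act as one heavy child. The next definition measures how far a swarm is from such a situation.

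**Definition 3 (Spread Swarm).** A *labeling* of $X$ consists of an open set $X^\circ\subseteq X$, a continuous function $s:X^\circ\to\mathbb R$, and increasing compact sets $E_R$, $R\ge1$, whose union is $X^\circ$. The set $X\setminus X^\circ$ and every level set of $s$ must have zero volume. On a lane we always take $s(q)=q$ and $X^\circ=E_R=[0,1]$.

A mass distribution $\mu=\sum w_i\delta_{q_i}$ on $X$ is *$(\beta,R)$-spread* if

$$
\mu(X\setminus E_R)<\beta\qquad\text{and}\qquad \mu\big(E_R\cap s^{-1}(I)\big)<\beta
$$

for every closed interval $I$ of length at most $\exp(-R)$. A swarm is $(\beta,R)$-spread if the distribution of each type is.

*Remark.* Suppose that every child has mass less than $\beta$ and lies in its set $X^\circ$, and that no two children of one type have the same label. Then the swarm is $(\beta,R)$-spread for some $R$. This covers **every** configuration with distinct positions on lanes. By Fubini's theorem it covers **almost every** configuration in general.

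The number $R$ need not grow with $N$. Draw $N$ children of mass $1/N$ independently from a fixed density. Their labels have an atomless law. By the Glivenko–Cantelli theorem and the law of large numbers, for each $\beta$ a single $R$ almost surely works for all large $N$.

### C. Convergence of the Swarm

An ideal actuator, asked to move in direction $\xi$ at rate $g$, would head straight for the extreme point of $A$ in that direction. For one type this gives $\xi\cdot\dot a=g\,(Mh(\xi)-\xi\cdot a)$. The first theorem shows that a common velocity field does almost as well in the integral sense, however $\xi$ varies.

**Theorem 1.** *For every type $(X,\phi)$ and every $\delta>0$ there are a labeling, a constant $C$, and a vector field $v(q,\xi)$ on $X$ with the following properties. The field is Lipschitz in $(q,\xi)$ and vanishes on $\partial X$. Let a $(\beta,R)$-spread swarm of this type, of total mass $M$, move by*

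$$
\dot q_i=g(t)\,v(q_i,\xi(t)),
$$

*where $g\ge0$ is locally integrable and $\xi(t)$ is measurable. Then for all $T\ge0$,*

$$
\int_0^T\xi\cdot\dot a\,dt\ \ge\ \int_0^T g\,\big(Mh(\xi)-\xi\cdot a-\delta M-C\beta\big)\,dt-CMR. \tag{4}
$$

*Proof.* We treat a lane here. Appendix A reduces higher dimensions to this construction.

Let $L=\max|\phi'|$, and choose $\kappa>0$ with $\kappa^{-1}\log(1+\kappa L)\le\delta$. For $f=\xi\cdot\phi$, define

$$
\bar f=\frac{\int_0^1 f\exp(\kappa f)}{\int_0^1\exp(\kappa f)},\qquad
v(q,\xi)=\kappa\int_0^q\big(\bar f-f(z)\big)\exp\!\big(\kappa f(z)-\kappa f(q)\big)\,dz. \tag{5}
$$

This field is smooth. By Lemma 1 with $\nu\equiv1$, it vanishes at both endpoints and satisfies

$$
f'v+f=\bar f-v'/\kappa. \tag{6}
$$

Let $\rho$ be the probability density proportional to $\exp(\kappa f)$. Jensen's inequality gives $\int\rho\log\rho\ge0$, that is, $\kappa\bar f\ge\log\int_0^1\exp(\kappa f)$. Since $f$ is $L$-Lipschitz with maximum $h(\xi)$,

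$$
\int_0^1\exp(\kappa f)\ \ge\ \exp(\kappa h(\xi))\int_0^1\exp(-\kappa Lz)\,dz\ \ge\ \frac{\exp(\kappa h(\xi))}{1+\kappa L}.
$$

Therefore

$$
\bar f\ge h(\xi)-\delta. \tag{7}
$$

Let $\mu_t$ be the mass distribution at time $t$. Lemma 2 with $\nu\equiv1$ provides a function $S\ge0$ with $S(0)\le MR$ and

$$
\dot S\le-g\int v'\,d\mu_t+2\beta g\,\|v'\|_{BV}.
$$

Together with (6) and (7), this gives, for almost every $t$,

$$
\xi\cdot\dot a=g\int f'v\,d\mu_t\ \ge\ g\Big(Mh(\xi)-\xi\cdot a-\delta M-\frac{2\beta}{\kappa}\|v'\|_{BV}\Big)+\frac{\dot S}{\kappa}.
$$

Integration proves (4) with $C=\kappa^{-1}\max\{1,\,2\max_\xi\|v'\|_{BV}\}$. ∎

We now close the loop. Let $v_\ell$ be the field of Theorem 1 for type $\ell$, with $\delta/4$ in place of $\delta$. The swarm law is

$$
u_i=\gamma\,|e|\;v_{\ell(i)}\!\left(q_i,\frac{e}{|e|}\right),\qquad u_i=0\ \text{ when }e=0. \tag{8}
$$

For a fixed gain $\gamma$, it is locally Lipschitz in $(q_i,e)$, including at $e=0$. The field for a type depends only on that type and on $\delta$.

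**Theorem 2.** *Fix a finite list of types and $\delta>0$. There are $\varepsilon>0$ and $C$, depending only on these data, for which the following holds. Let the swarm initially be $(\varepsilon M,R)$-spread. Let $a_d(t)\in A_\delta$ be locally absolutely continuous, and let $\gamma(t)\ge0$ be locally integrable. Then under (8):*

1. *The solution exists for all time and every child stays in its constraint set. Children of the same type that start at different points never meet.*
2. *For all $T\ge0$,*
$$
\int_0^T\gamma\,|e|\,dt\ \le\ C\left(R+\frac1M\int_0^T|\dot a_d|\,dt\right). \tag{9}
$$
*The right side also bounds the distance traveled by each child.*
3. *If $a_d$ and $\gamma>0$ are constant, the children converge to a configuration with $a=a_d$.*
4. *If $a_d$ is constant and $\gamma=1/|e|$ is used until $e=0$, the speeds are at most $C$ and $a=a_d$ is reached by time $CR$.*

*Proof.* All children of one type follow a common time-dependent field. It vanishes on the boundary and has a locally integrable Lipschitz constant. Compactness and uniqueness of solutions give the first claim.

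Put $g=\gamma|e|$ and $\xi=e/|e|$, with any fixed $\xi$ when $e=0$. Then, almost everywhere,

$$
\frac{d}{dt}|e|+\xi\cdot\dot a\le|\dot a_d|. \tag{10}
$$

Indeed, the left side equals $\xi\cdot\dot a_d$ where $e\ne0$, and both of its terms vanish almost everywhere on $\{e=0\}$.

Let $C_\ell$ be the constants of Theorem 1, and set $\varepsilon=\delta/(4\sum_\ell C_\ell)$. Since $\xi\cdot a=\xi\cdot a_d-|e|$, condition (3) gives

$$
\sum_\ell M_\ell h_\ell(\xi)-\xi\cdot a\ge\delta M.
$$

We add the inequalities (4) over the types, with $\beta=\varepsilon M$, and use (10). The result is

$$
\frac{\delta M}{2}\int_0^T g\,dt\ \le\ |e(0)|+\int_0^T|\dot a_d|\,dt+MR\max_\ell C_\ell.
$$

Here $R\ge1$ and $|e(0)|\le M\max_\ell\operatorname{diam}\phi_\ell(X_\ell)$, so (9) follows. Each child has speed at most $g\max_\ell\sup|v_\ell|$. Enlarging $C$ gives the bound on distance.

For the third claim, every path has finite length, so the positions and $e$ converge. The error is integrable, so its limit is zero.

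For the fourth claim, $g=1$ as long as $e\ne0$. By (9), the maximal such interval has length at most $CR$. The speeds are bounded, so the positions converge at its end, and maximality forces $e=0$ there. ∎

*Remark.* The excluded initial configurations do not depend on the reference or the gain. Thus (9) also holds when these signals are generated by feedback from the swarm. If children join or leave, the theorem applies again from that time with the same law, provided its hypotheses hold for the new swarm.

The price of using only $e$ is that the $\varepsilon$ in this proof can be exponentially small in $1/\delta$, even on a lane. For a single type on a lane, we can remove this loss by letting the children use $a_d$ as well, as they do in [1].

**Theorem 3.** *Consider one type on a lane, with $M=1$, and suppose that $A$ has nonempty interior. There is $c>0$, depending only on $\phi$, with the following property. For every $\delta>0$ with $A_\delta\ne\emptyset$, there is a Lipschitz field $v(q,\xi,b)$, $b\in A_\delta$, such that the law*

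$$
u_i=\gamma\,|e|\;v\big(q_i,\,e/|e|,\,a_d\big) \tag{11}
$$

*satisfies Theorem 2 with $\varepsilon=c\,\delta^{3/2}$ and a constant $C$ depending on $\phi$ and $\delta$.*

*Proof.* See Appendix B. ∎

### D. Convergence of the Parent

Let $a_d=\alpha(t,x)$ be a parent controller designed as if $a=a_d$ held exactly. Any internal states of this controller are included in $x$. We describe what it guarantees by a scalar function $B(t,x)$.

**Definition 4 (Nominal Certificate).** The function $B$ is a *nominal certificate with margin $\delta$* if the following hold.

- A compact set $\Omega$ contains $\{x:B(t,x)\ge0\}$ for all $t\ge0$.
- The functions $f_p$, $\alpha$ and $B$ are $C^1$ for $x$ near $\Omega$ and $a$ near $A$. They and their first derivatives are bounded for $t\ge0$, $x\in\Omega$ and $a\in A$.
- There is $c_0\ge0$ such that, wherever $B>0$,
$$
\alpha\in A_\delta\qquad\text{and}\qquad \partial_tB+\nabla_xB\cdot f_p(t,x,\alpha)\ge-c_0B. \tag{12}
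$$

**Theorem 4.** *Let $B$ be a nominal certificate with margin $\delta$. Use the law of Theorem 2, or that of Theorem 3 in its setting, with the gain $\gamma=\gamma_0/B(t,x)$, where $\gamma_0>0$. Let $B(0,x(0))>0$, and let the swarm initially be $(\varepsilon M,R)$-spread for some $R$.*

1. *The closed-loop solution exists for all time, the children satisfy their constraints, and $B(t,x(t))>0$ for all $t\ge0$. Each child travels a distance $O(1+T)$ up to time $T$.*
2. *Suppose in addition that the data are time invariant, $f_p(0,\alpha(0))=0$, and $B=1-W$, where $W$ is $C^2$ and $W(0)=0$. Suppose that on $\{W\le1\}$, for some $c_1,c_2>0$,*
$$
W\ge c_1|x|^2,\qquad \nabla W\cdot f_p(x,\alpha(x))\le-2c_2W.
$$
*Then there is $\gamma_*$, independent of $N$ and of the initial state, such that the following holds for $\gamma_0\ge\gamma_*$. The gain is bounded along each solution, $x\to0$, $e\to0$, and every child converges.*

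*Proof.* The closed loop is locally Lipschitz in the state on $\{B>0\}$. Consider its maximal solution there, and put $\tau(T)=\int_0^T\gamma|e|\,dt$.

Definition 4 bounds $|\dot a_d|$. By (9), $\tau(T)$ and the distances traveled are therefore $O(1+T)$. Since $A$ is convex, $f_p$ is Lipschitz in $a$, and (12) gives $\dot B\ge-c_0B-K|e|$ for some constant $K$. Dividing by $B$ and integrating,

$$
\log B(T,x(T))\ \ge\ \log B(0,x(0))-c_0T-\frac{K}{\gamma_0}\tau(T). \tag{13}
$$

Thus $B$ is bounded away from zero on bounded time intervals. The state remains in a compact set, so the solution is global. This proves the first claim.

For the second claim, (12) holds with $c_0=0$. Put $V=\sqrt W$. On $\{W\le1\}$, both $|\nabla W|$ and $|f_p(x,\alpha(x))|$ are bounded by multiples of $V$. Hence $V$ is Lipschitz along the solution. After enlarging $K$, we have almost everywhere

$$
\dot V\le-c_2V+K|e|,\qquad |\dot a_d|\le K(V+|e|).
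$$

Since $\gamma\ge\gamma_0$, we have $\int_0^T|e|\le\tau(T)/\gamma_0$. Consequently

$$
c_2\int_0^TV\le1+\frac{K\tau(T)}{\gamma_0},\qquad
\int_0^T|\dot a_d|\le\frac K{c_2}+\Big(K+\frac{K^2}{c_2}\Big)\frac{\tau(T)}{\gamma_0}.
$$

Let $\gamma_*=2C(K+K^2/c_2)/M$. For $\gamma_0\ge\gamma_*$, inequality (9) yields

$$
\tau(T)\le2C\Big(R+\frac{K}{c_2M}\Big)\qquad\text{for all }T.
$$

By (13), the gain is bounded. The children travel finite distances and so converge. The function $V$ is integrable and Lipschitz in time, so $x\to0$. Finally, $e$ converges and is integrable, so $e\to0$. ∎

*Remark.* The first claim includes tracking. Suppose that a tracking Lyapunov function satisfies $\dot W\le-c_0W$ in the nominal loop. Then $B=\exp(-c_0t)-W$ satisfies the inequality in (12). If the other conditions of Definition 4 hold and $W<1$ initially, the true system satisfies

$$
W(t,x(t))<\exp(-c_0t)\qquad\text{for all }t\ge0.
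$$

The nominal rate is therefore retained. In this case the gain grows without bound, and we bound only the average speed of the children.

## III. Example Case

We return to the tilting plane of [1], in units in which its half-length and the total mass of the robots are one. Robot $i$ is at signed distance $p_i\in[-1,1]$ from the axis. Up to an affine change of coordinate, the robots form one type on a lane, with $\phi(p)=(p,p^2)$.

Let $J>0$ be the inertia of the plane, $g_0$ the gravitational acceleration, and $f_f$ a smooth friction torque with $f_f(0)=0$. In terms of the tilt $\theta$ and the angular momentum $H$, the parent is

$$
\dot\theta=\frac{H}{J+a_2},\qquad \dot H=-g_0\,a_1\cos\theta-f_f\!\Big(\frac H{J+a_2}\Big). \tag{14}
$$

Using $H$ removes the derivative of the swarm's inertia from the equations, so (14) has the form (1).

### A. Constraint Analysis

Here $A=\{a:\ a_1^2\le a_2\le1\}$. In [1], an abstract state is called absolutely constrained if all of its realizations keep the robots on the plane.

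Take $N\ge2$ equal masses, and write $\varrho^2=a_2-a_1^2$. The state $a$ is realized by placing one robot at $a_1\pm\varrho\sqrt{N-1}$ and the others at $a_1\mp\varrho/\sqrt{N-1}$. An absolutely constrained state must therefore satisfy

$$
a_2-a_1^2\le\frac1{N-1}.
$$

The pseudo-inverse law is singular on the curve $a_2=a_1^2$, so this region shrinks onto the singular curve. In contrast, Theorem 3 covers all of $A$ except a boundary layer of width $O(N^{-2/3})$.

### B. Parent Controller

Fix a tilt limit $\theta_{\max}\in(0,\pi/2)$, a desired swarm inertia $J_0\in(0,1)$, and a rate $\lambda>0$. With $\omega=H/(J+J_0)$, define

$$
\alpha_1=\frac{(J+J_0)(2\lambda\omega+\lambda^2\theta)-f_f(\omega)}{g_0\cos\theta},\qquad
\alpha_2=J_0,\qquad
W=\frac{\theta^2+(\theta+\omega/\lambda)^2}{\theta_{\max}^2}. \tag{15}
$$

### C. Swarm Controller

We use the law (11) with the gain $\gamma=\gamma_0/(1-W)$.

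**Theorem 5.** *Let $(0,J_0)\in A_{2\delta}$, and let every robot have mass less than $c\,\delta^{3/2}$, with $c$ from Theorem 3. Choose $\lambda$ sufficiently small and then $\gamma_0$ sufficiently large, independently of $N$. From any distinct robot positions and any parent state with $W<1$, the constraints $|\theta|<\theta_{\max}$ and $|p_i|\le1$ hold for all time. Moreover $(\theta,\dot\theta)\to0$, and the robots converge to a configuration with $a=(0,J_0)$.*

*Proof.* See Appendix C. ∎

The initial abstract error need not be small. The same example shows that neither the size condition nor the dependence on $R$ can be removed.

**Theorem 6.** *Consider $N$ robots of mass $1/N$ on the tilting plane.*

1. *If $0<\delta\le1/5$ and $N<1/\delta$, then some point of $A_\delta$ is not the abstract state of any configuration.*
2. *Suppose that the robots start in an interval of length $\sigma$ and follow a common velocity field with Lipschitz constant at most $\Lambda$ in $p$. Then they cannot reach $a=(0,J_0)$ before time $\Lambda^{-1}\log(2\sqrt{J_0}/\sigma)$.*

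*Proof.* See Appendix D. ∎

For fixed $\varepsilon$, more than $2/\varepsilon$ robots spaced equally across an interval of length $\sigma$ are $(\varepsilon,R)$-spread with $R=\log(1/\sigma)+O(1)$. The settling time $CR$ of Theorem 2 thus has the optimal order in $R$ among laws with a bounded Lipschitz constant.

## IV. Conclusion

For smooth additive abstractions and velocity-controlled children, the separation between parent and swarm sought in [1] holds globally and requires no auxiliary abstract state. The conditions are a margin inside the convex hull, small individual masses, and an initial configuration outside a fixed null set. On lanes, distinct positions suffice.

We prove convergence and constraint satisfaction, but not Lyapunov stability of the set $e=0$. We do not treat force-controlled children, or speed limits in Theorem 4. In dimension two and above, our law draws the children toward a curve, so it regulates the abstract state without regard to the appearance of the formation. On a lane, the worst-case number of children needed for a margin $\delta$ lies between the orders $\delta^{-1}$ and $\delta^{-3/2}$, and its exact order remains open.

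## Appendix A. Proof of Theorem 1 in Dimension $d\ge2$

*Construction.* Choose finitely many interior points whose images under $\phi$ are $\delta/3$-dense in $\phi(X)$. Lemma 3 gives a field $Z$, a point $o$, and coordinates $(s,y)\in\mathbb R\times\mathbb S^{d-1}$ on an open set $U$ of full volume. The arc $[0,1]\times\{y_*\}$ contains the chosen points.

Apply (5) to the lane type $s\mapsto\phi(s,y_*)$, with $\delta/3$ in place of $\delta$. Denote the resulting objects by $\kappa$, $f$, $\bar f$ and $v_0$. By (6), (7) and the choice of points,

$$
f'v_0+f\ \ge\ h(\xi)-\frac{2\delta}3-\frac{v_0'}\kappa\qquad\text{on }[0,1], \tag{16}
$$

where $h$ is the maximum over all of $X$.

For a number $\eta\in(0,1]$ to be fixed below, set

$$
\tilde v(s,\xi)=\begin{cases}\eta,&s<0,\\ v_0(s,\xi)+\eta(1-2s),&0\le s\le1,\\ -\eta,&s>1.\end{cases}
$$

This function is Lipschitz. Let $\chi\ge0$ be smooth, equal to one on $[0,1]$, and supported in $(-1,2)$. Let $Y(y)=y_*-(y\cdot y_*)y$, a vector field on the sphere. Define

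$$
v=\tilde v(s,\xi)\,\partial_s+\chi(s)\,Y(y)\quad\text{on }U,\qquad v=\eta Z\quad\text{on }X\setminus U.
$$

The field is locally Lipschitz on $U$. It equals $\eta Z$ outside the compact set $\{s\ge-1\}\cup\{o\}$, and it equals $-\eta Z$ near $o$. It is therefore Lipschitz in $(q,\xi)$, and it vanishes on $\partial X$.

We use the labeling by $s$, with

$$
X^\circ=\{(s,y):y\ne-y_*\},\qquad E_R=\{(s,y):|s|\le R,\ y\cdot y_*\ge-\tanh R\}.
$$

Put $G(q,\xi)=\xi\cdot\big(D\phi(q)\,v(q,\xi)+\phi(q)\big)-h(\xi)$. On the tube $\{0\le s\le1,\ |y-y_*|\le\eta\}$ we have $|Y|\le\eta$ and $|\tilde v-v_0|\le\eta$. Smoothness of $\phi$ and (16) then give

$$
G\ \ge\ -\frac{2\delta}3-C_1\eta-\frac{v_0'(s,\xi)}\kappa \tag{17}
$$

on the tube, with $C_1$ independent of $\eta$. Fix $\eta$ so that $(C_1+2/\kappa)\eta\le\delta/3$. Let $C_2=\max|G|$, and let $C_3$ be a Lipschitz constant of $\tilde v$ in $s$.

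*Estimate.* Write $\tau(t)=\int_0^tg$. Inequality (4) is equivalent to

$$
\int_0^Tg\sum_iw_i\,G(q_i,\xi)\,dt\ \ge\ -(\delta M+C\beta)\,\tau(T)-CMR. \tag{18}
$$

The children that start outside $E_R$ contribute at least $-C_2\beta\,\tau(T)$. From now on we consider only those that start in $E_R$.

Their labels obey the common scalar equation $\dot s=g\,\tilde v(s,\xi)$. Whatever $\xi(t)$ is, the labels lie in $[0,1]$ once $\tau\ge R/\eta$, and they stay there. The quantity $z=y\cdot y_*$ satisfies

$$
\dot z=g\,\chi(s)(1-z^2)\ge0.
$$

Hence $z\ge\tanh(\tau-R/\eta-R)$ for $\tau\ge R/\eta$. Since $|y-y_*|^2=2(1-z)$ and $R\ge1$, all these children lie in the tube once $\tau\ge\tau_0:=C_4R$, where $C_4$ depends only on $\eta$.

The times with $\tau\le\tau_0$ contribute at least $-C_2M\tau_0$ to (18). If $\tau(T)\le\tau_0$, we are done. Otherwise let $t_0$ be the first time at which $\tau=\tau_0$, and let $\pi_t$ be the mass distribution of the labels.

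By Grönwall's inequality, every closed interval of length at most $\exp(-R-C_3\tau_0)$ has $\pi_{t_0}$-mass less than $\beta$. Apply Lemma 2 from time $t_0$, with $\nu\equiv1$. Since $\tilde v'=v_0'-2\eta$ on $[0,1]$, we obtain $S\ge0$ with $S(t_0)\le M(R+C_3\tau_0)$ and

$$
\dot S\le-g\int v_0'\,d\pi_t+2\eta Mg+2\beta g\,\|\tilde v'\|_{BV}.
$$

By (17) and the choice of $\eta$, for almost every $t\ge t_0$,

$$
g\sum_iw_i\,G(q_i,\xi)\ \ge\ -g\Big(\delta M+\frac{2\beta}\kappa\|\tilde v'\|_{BV}\Big)+\frac{\dot S}\kappa.
$$

Integrating over $[t_0,T]$ and adding the other two contributions proves (18). ∎

## Appendix B. Proof of Theorem 3

The idea is to adapt the reference density to the target, so that the tilt $\kappa=1$ suffices. Let $L=\max|\phi'|$. Since $A_\delta\ne\emptyset$, we have $2\delta\le\operatorname{diam}A\le L$. Put $\eta=\delta/(4L)\le1/8$. Below, $K$ denotes constants that depend only on $\phi$.

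*Reference densities.* Divide $[0,1]$ into cells of length at most $\delta/(2L)$. In cell $j$, choose a smooth unimodal probability density $\psi_j$ supported in its interior, and let $b_j=\int\phi\,\psi_j$. Every value of $\phi$ is within $\delta/2$ of some $b_j$. Comparing support functions shows that the polytope $P=\operatorname{conv}\{b_j\}$ contains $A_{\delta/2}$.

Triangulate $P$ with vertices among the $b_j$. The barycentric coordinates $\omega_j$ are Lipschitz on $P$, and at most $m+1$ of them are nonzero at any point. For $b\in A_\delta$, the point

$$
b'=\frac{b-\eta\int_0^1\phi}{1-\eta}
$$

satisfies $|b'-b|\le2\eta L=\delta/2$, so $b'\in P$. Define the probability density

$$
\nu_b=\eta+(1-\eta)\sum_j\omega_j(b')\,\psi_j.
$$

Each active bump adds at most $2/\eta$ to the variation of $1/\nu_b$. Thus

$$
\int\phi\,\nu_b=b,\qquad \nu_b\ge\eta,\qquad \|1/\nu_b\|_{BV}\le\frac{2m+3}{\eta}. \tag{19}
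$$

The map $b\mapsto\nu_b$ is Lipschitz into $C^2[0,1]$. In particular, there is $\Lambda=\Lambda(\phi,\delta)$ with

$$
|\log\nu_b-\log\nu_{\tilde b}|\le\Lambda|b-\tilde b|. \tag{20}
$$

*The field.* Let $v(q,\xi,b)$ be the field of Lemma 1 with $\nu=\nu_b$, $\kappa=1$ and $f=\xi\cdot(\phi-b)$. It is Lipschitz in all its arguments and vanishes at $q=0$ and $q=1$. We have $|f|\le L$ and $\int f\nu_b=0$.

Put $\varsigma^2=\int f^2\nu_b$. The covariance matrix of $\phi$ under the uniform distribution is positive definite, because $A$ has nonempty interior. By (19), $\varsigma^2\ge\eta/K$.

We also have $1\le\int\exp(f)\nu_b\le\exp(L)$ and $f(\exp(f)-1)\ge\exp(-L)f^2$. These give

$$
\exp(-2L)\,\varsigma^2\ \le\ \bar f=\frac{\int f(\exp(f)-1)\nu_b}{\int\exp(f)\nu_b}\ \le\ \exp(L)\,\varsigma. \tag{21}
$$

Let $\Gamma(q)=\int_0^q(\bar f-f)\exp(f)\nu_b$. By (21) and the Cauchy–Schwarz inequality, $\|\Gamma\|_{BV}\le K\varsigma$. Lemma 1 gives

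$$
D:=\frac{(\nu_bv)'}{\nu_b}=\bar f-f-f'\exp(-f)\,\frac{\Gamma}{\nu_b}.
$$

Submultiplicativity and (19) imply $\|D\|_{BV}\le K(1+\varsigma/\eta)$. Therefore

$$
\frac{\|D\|_{BV}}{\bar f}\le K\Big(\frac1{\varsigma^2}+\frac1{\varsigma\eta}\Big)\le K\eta^{-3/2}.
$$

We can thus choose $c=c(\phi)$ so that $\varepsilon=c\,\delta^{3/2}$ satisfies $2\varepsilon\|D\|_{BV}\le\bar f/2$ for all $\xi$ and $b$.

*Estimate.* Define $g$ and $\xi$ as in the proof of Theorem 2, and take $b=a_d(t)$. Let $S(t)$ be the function of Lemma 2 with $\beta=\varepsilon$, evaluated at $\nu=\nu_{a_d(t)}$. It is locally absolutely continuous and nonnegative, and $S(0)\le R+\log(1/\eta)$.

By (20), the change of $\nu$ contributes at most $\Lambda|\dot a_d|$ to $\dot S$. Lemma 2 bounds the contribution from the motion of the swarm, so

$$
\dot S\le-g\int D\,d\mu_t+\frac{g\bar f}2+\Lambda|\dot a_d|.
$$

Since $\int f\,d\mu_t=-|e|$, Lemma 1 gives

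$$
\xi\cdot\dot a=g\Big(\bar f+|e|-\int D\,d\mu_t\Big).
$$

Combining these with (10),

$$
\frac d{dt}\big(|e|+S\big)\le-\frac{g\bar f}2+(1+\Lambda)|\dot a_d|.
$$

By (21), $\bar f\ge\eta/K$, and integration proves (9). The other claims follow exactly as in Theorem 2. ∎

## Appendix C. Proof of Theorem 5

Put $z=\theta+\omega/\lambda$. When $a=\alpha$, equations (14) and (15) give $\dot\theta=\lambda(z-\theta)$ and $\dot z=-\lambda z$. Hence

$$
\dot W=\frac{2\lambda(\theta z-\theta^2-z^2)}{\theta_{\max}^2}\le-\lambda W.
$$

The function $W$ is a positive definite quadratic form in $(\theta,H)$. On $\{W\le1\}$ we have $|\theta|\le\theta_{\max}$ and $|\omega|\le\sqrt2\,\lambda\theta_{\max}$. Thus $\alpha$ is smooth near this set, and $|\alpha_1|\le\delta$ on it when $\lambda$ is small.

Since $(0,J_0)\in A_{2\delta}$, it follows that $\alpha\in A_\delta$. So $1-W$ is a nominal certificate with margin $\delta$. By the remark after Definition 3, the swarm is $(c\,\delta^{3/2},R)$-spread for some $R$. Both parts of Theorem 4 now apply. ∎

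## Appendix D. Proof of Theorem 6

For the first claim, let $b_1=0$ if $N$ is odd and $b_1=1/N$ if $N$ is even. The point $(b_1,1-\delta)$ lies in $A_\delta$, because $(b_1+\delta)^2\le0.49\le1-2\delta$.

Consider any configuration with $a_1=b_1$, and choose signs $\sigma_i=\pm1$ with $\sigma_ip_i=|p_i|$. Then $\sum\sigma_i-\sum p_i$ is an odd integer, so

$$
N(1-a_2)\ \ge\ \sum_i(1-|p_i|)\ \ge\ \Big|\sum_i(\sigma_i-p_i)\Big|\ \ge\ 1.
$$

Thus $a_2\le1-1/N<1-\delta$, and the point is not attained.

For the second claim, Grönwall's inequality keeps the robots within an interval of length $\sigma\exp(\Lambda t)$. Their variance $a_2-a_1^2$ is therefore at most $\sigma^2\exp(2\Lambda t)/4$. At the target it must equal $J_0$. ∎

## Appendix E. Supporting Lemmas

**Lemma 1.** *Let $\nu$ be a smooth positive probability density on $[0,1]$, let $f$ be smooth, and let $\kappa>0$. Define*

$$
\bar f=\frac{\int f\exp(\kappa f)\nu}{\int\exp(\kappa f)\nu},\qquad
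v(q)=\frac{\kappa\exp(-\kappa f(q))}{\nu(q)}\int_0^q(\bar f-f)\exp(\kappa f)\,\nu .
$$

*Then $v(0)=v(1)=0$, and*

$$
f'v+f=\bar f-\frac{(\nu v)'}{\kappa\nu}.
$$

*Proof.* The integral vanishes at $q=0$, and at $q=1$ by the definition of $\bar f$. For the identity, differentiate $\nu v\exp(\kappa f)$ and divide by $\kappa\nu\exp(\kappa f)$. ∎

**Lemma 2.** *Let $\mu$ be a measure of mass $M$ on $[0,1]$. Suppose that every closed interval of length at most $\sigma<1$ has mass less than $\beta$. Let $\mu_t$ be the image of $\mu$ under the flow of a field $u(t,q)$ that leaves $[0,1]$ forward invariant. Assume that $u$ is measurable in $t$ and smooth in $q$, with $\max_q(|u|+|\partial_qu|)$ locally integrable.*

*Then there are at most $M/\beta$ intervals $I_j(t)$, carried by the flow, with the following property. For every smooth positive probability density $\nu$, the function*

$$
S(t)=-\beta\sum_j\log\int_{I_j(t)}\nu
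$$

*is locally absolutely continuous and satisfies*

$$
S\ge0,\qquad S(0)\le M\log\frac1{\sigma\min\nu},\qquad
\dot S\le-\int D\,d\mu_t+2\beta\|D\|_{BV},
$$

*where $D=\partial_q(\nu u)/\nu$. The last inequality holds outside a null set of times that does not depend on $\nu$.*

*Proof.* For $0<z\le M$, let $Q_0(z)=\min\{q:\mu[0,q]\ge z\}$, and let $Q_t(z)$ be its image under the flow. The flow is strictly increasing. Hence $Q_t$ is nondecreasing, and it maps Lebesgue measure on $(0,M]$ to $\mu_t$. Set

$$
I_j(t)=\big[Q_t(j\beta),\,Q_t((j+1)\beta)\big],\qquad 1\le j<\lfloor M/\beta\rfloor.
$$

Each $I_j(0)$ has mass at least $\beta$, and so has length greater than $\sigma$. This bounds $S(0)$. The intervals remain nondegenerate with disjoint interiors, so $S$ is locally absolutely continuous. It is nonnegative because $\nu$ has total mass one.

At any time at which the endpoints satisfy the differential equation,

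$$
\frac d{dt}\log\int_{I_j}\nu=\frac{\int_{I_j}D\,\nu}{\int_{I_j}\nu}\ \ge\ \min_{I_j}D.
$$

The intervals $[j\beta,(j+1)\beta]$ cover $(0,M]$ except for a set of length less than $2\beta$. Hence

$$
\int D\,d\mu_t=\int_0^MD(Q_t(z))\,dz\ \le\ \beta\sum_j\max_{I_j}D+2\beta\max|D|.
$$

The oscillations of $D$ on the intervals $I_j$ sum to at most $\int_0^1|D'|$. The bound on $\dot S$ follows. ∎

**Lemma 3.** *Let $X$ be a compact connected smooth manifold of dimension $d\ge2$, and let finitely many interior points be given. There are a smooth vector field $Z$, an interior point $o$, an open set $U\subset\operatorname{int}X\setminus\{o\}$ of full volume, and a diffeomorphism $(s,y):U\to\mathbb R\times\mathbb S^{d-1}$ such that:*

- *$Z$ vanishes on $\partial X\cup\{o\}$ and equals $\partial_s$ on $U$;*
- *for every real $r$, the set $\{s\ge r\}\cup\{o\}$ is a compact neighborhood of $o$;*
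- *the given points lie on one arc $[0,1]\times\{y_*\}$.*

*Proof.* We use two classical facts.

First, $X$ carries a smooth Morse function $\Psi$ with exactly one local minimum, at an interior point $o$. If $\partial X\ne\emptyset$, it can be chosen to attain its maximum exactly on $\partial X$ and to have no critical point there [15], [16].

Second, on a connected manifold of dimension at least two without boundary, any finite tuple of distinct points can be mapped to any other such tuple of the same length by a compactly supported diffeomorphism [17].

Choose coordinates $z$ near $o$ in which $\Psi=\Psi(o)+|z|^2/2$, and a metric that is Euclidean in these coordinates near $o$. Put $Z=-\zeta\nabla\Psi$, where $\zeta\ge0$ is smooth, vanishes exactly on $\partial X$, and equals one near $o$. The flow of $Z$ is complete.

Every interior forward orbit remains in a compact subset of the interior and converges to a critical point. The critical points other than $o$ have stable manifolds of dimension less than $d$. The basin of $o$ is therefore open and has full volume. Let $U$ be this basin with $o$ removed.

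Near $o$ we have $Z=-z$. Thus every orbit in $U$ crosses a fixed small sphere about $o$ exactly once, and does so transversally. Let $y$ be the direction of the crossing point, and let $s$ be the signed time since the crossing. These are the required coordinates. The set $\{s\ge r\}\cup\{o\}$ is the image of the closed ball under the time-$r$ flow, so it is a compact neighborhood of $o$.

Finally, apply the second fact in $\operatorname{int}X$ to map distinct points of $[0,1]\times\{y_*\}$ to the given points. Transporting the whole construction by this diffeomorphism completes the proof. ∎
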